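# The Number of Cost-Sensitive Classifiers Needed to Trade Off False Discovery and Nondiscovery Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scott, Bellala and Willett learn a classifier by directly minimizing the false nondiscovery rate plus $\lambda$ times the false discovery rate (FDR). They suggest that doing so through cost-sensitive classification would be expensive. We determine the expense when the class of classifiers is accessible only through an exact cost-sensitive solver and the output may be randomized. Every learning rule making $T$ calls to the solver has excess error of order at least $\min\{1,\lambda\}/T^2$ on some class of VC dimension at most three that contains a globally optimal classifier. This holds at every sample size $n$, with example-dependent costs and unrestricted output. For fixed $\lambda$ and confidence level, and classes of size at most $s$ with $n\le s\le e^{\sqrt n}$, order $(n/\log s)^{1/4}$ calls are necessary and sufficient to recover the guarantee of direct minimization up to a constant factor. For deterministic procedures that use class-dependent costs and combine the returned classifiers, we also find the exact leading constant in the optimization error. In contrast, $O(\log^2 n)$ calls suffice when FDR is constrained.

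## Contents

1. Introduction
2. Level Curves of the Performance Measure
3. A Lower Bound for Arbitrary Costs
4. Matching Upper Bounds
5. Two Cheaper Problems
6. Conclusion

## 1. Introduction

When each positive decision of a classifier triggers a costly follow-up, a natural measure of error is the fraction of positive decisions that are wrong. This is the false discovery rate (FDR), and its counterpart for negative decisions is the false nondiscovery rate (FNDR). Scott, Bellala and Willett [14] developed a learning theory for these quantities. They treat two problems: minimizing the weighted sum $\mathcal E_\lambda=\mathrm{FNDR}+\lambda\,\mathrm{FDR}$ of Storey [15], and minimizing FNDR under a constraint on FDR.

Their rules optimize ratios over an entire class of classifiers, whereas most available software minimizes a weighted count of errors. Section 1.3 of [14] considers bridging the gap by solving cost-sensitive problems over an increasingly fine grid of costs. The authors expect this to be expensive, and that expectation motivates their direct approach. They do not prove it, and later work gives reason for doubt, since many other nonlinear measures can be optimized by bisection on the cost [10, 17].

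In this paper we determine how far the rules of [14] can be improved in this respect. For the weighted sum, no method of choosing costs and combining the resulting classifiers attains accuracy $\epsilon$ in the worst case with fewer than order $\epsilon^{-1/2}$ cost-sensitive problems. The lower bound allows a separate cost for every point, as in boosting, and it is matched by a procedure that varies a single cost parameter. For the constrained problem, polylogarithmically many cost-sensitive problems suffice. This reverses the familiar situation for false positive and false negative rates, where the weighted sum takes one cost-sensitive problem and the constrained version requires a search.

### 1.1. Notation

Let $(X,Y)\in\mathcal X\times\{0,1\}$ have distribution $\mathbf P$, and write $\eta(x)=\mathbf P(Y=1\mid X=x)$ and $\mu=\mathbf P(Y=1)$. The training data $Z^n=(X_i,Y_i)_{i=1}^n$ are independent draws from $\mathbf P$, and hats denote empirical quantities. A classifier is a measurable $f:\mathcal X\to[0,1]$, giving the probability of declaring a discovery. We identify $\{0,1\}$-valued classifiers with sets. With $q(f)=\mathbf E f(X)$, put

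$$\mathcal R_D(f)=\frac{\mathbf E[f(X)(1-Y)]}{q(f)},\qquad \mathcal R_{ND}(f)=\frac{\mathbf E[(1-f(X))Y]}{1-q(f)}.$$

As in [14], a ratio with denominator zero is infinite. For $\lambda>0$ let

$$\mathcal E_\lambda=\mathcal R_{ND}+\lambda\mathcal R_D,\qquad \mathcal E_\lambda^*=\inf_f\mathcal E_\lambda(f),\qquad \Lambda=\frac{\lambda}{1+\lambda}.$$

A class $\mathcal H$ is a finite list of $\{0,1\}$-valued classifiers. A *call* is a finitely supported function $v:\mathcal X\to\mathbb R$. Its *answer* is the first $h\in\mathcal H$ maximizing

$$v(h):=\sum_x v(x)h(x),$$

and is revealed as a function on all of $\mathcal X$. A *reduction with $T$ calls* is a possibly randomized learning rule that knows $\mathcal X$ and $\lambda$, sees $Z^n$, makes at most $T$ adaptive calls, and outputs any classifier $\widehat f$. It may know an upper bound on $|\mathcal H|$, but has no other access to $\mathcal H$. Its computation is unrestricted.

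A *class-cost call* asks for the maximizer of $\sum_i h(X_i)(Y_i-c)$ for some $c\in(0,1)$. This is ordinary cost-sensitive classification, with a false positive costing $c/(1-c)$ times as much as a false negative.

### 1.2. Related Concepts

Deviation bounds related to those of [14] have been obtained for infinite classes in [1, 16]. These works concern sample size rather than the number of calls.

Searches over a cost or threshold are used for the F-measure and other ratios of linear functions in [7, 12]. Narasimhan et al. [10] give bisection and ellipsoid methods for ratio-of-linear and convex measures, with and without constraints. Yan et al. [17] use bisection when the measure is unimodal in the threshold. The measure $\mathcal E_\lambda$ belongs to none of these families.

Lower bounds for reductions are known for other learning tasks. Okoroafor [11] uses essentially our model to study the sample complexity of multicalibration. Casacuberta et al. [2] bound the number of calls to a conditional multiaccuracy oracle needed for omniprediction, when queries and outputs are pointwise functions of earlier answers. We know of no earlier lower bound on the number of calls for $\mathcal E_\lambda$.

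### 1.3. Connections to Convex Approximation

A class-cost call finds a supporting line of a planar convex set, namely the convex hull of the operating points of $\mathcal H$. Approximating such a set to accuracy $\epsilon$ takes order $\epsilon^{-1/2}$ supporting lines in the worst case [3, 13], and the best placement of the lines is governed by curvature [8]. Linear optimization is also a standard tool for minimizing quasi-concave functions of a few linear forms [6, 9]. Section 4 builds on these ideas.

They do not yield our main lower bound. A general call is a linear functional in $|\mathcal X|$ dimensions, and the output need not lie in the convex hull of $\mathcal H$. The difference matters: nested classes are hardest possible for class-cost calls, yet general calls can examine many parts of their operating curve at once (Section 5.2). We therefore construct a class that prevents such parallel search. The key step, Lemma 1, is a midpoint argument in the spirit of the hiding sets of Kaibel and Weltge [5].

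### 1.4. Overview

Section 2 records the geometry of $\mathcal E_\lambda$, and Section 3 proves the main lower bound. Section 4 gives matching upper bounds, first for optimization and then for learning. Section 5 treats the FDR constraint and nested classes, and Section 6 discusses what remains open.

## 2. Level Curves of the Performance Measure

Let $C(f)=\mathbf E[f(X)(Y-\mu)]$, and for $q\in[0,1]$ define

$$d(q)=q+\lambda(1-q),\qquad \tau(q)=\frac{q}{d(q)},\qquad g(q)=\frac{q(1-q)}{d(q)}.$$

The map $\tau$ is an increasing bijection of $[0,1]$. Direct calculation gives

$$\frac1d=\tau+\frac{1-\tau}{\lambda},\quad \tau'=\frac{\lambda}{d^2},\quad g=\frac{d\,\tau(1-\tau)}{\lambda},\quad g'=\frac{(1-\tau)^2}{\lambda}-\tau^2,\quad g''=-\frac{2\lambda}{d^3}. \tag{1}$$

Call $M(f)=C(f)/g(q(f))$ the *gain* of $f$, with $M(f)=-\infty$ if $q(f)\in\{0,1\}$. For $0<q(f)<1$ and $\tau=\tau(q(f))$,

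$$\mathcal R_{ND}(f)=\mu-M(f)\tau,\qquad \lambda\mathcal R_D(f)=\lambda(1-\mu)-M(f)(1-\tau). \tag{2}$$

Thus $\mathcal E_\lambda(f)=\mathcal E^\circ-M(f)$, where $\mathcal E^\circ=\mu+\lambda(1-\mu)$ is the error of the *coin* $f\equiv1/2$. In the $(q,C)$ plane, the level curves of $\mathcal E_\lambda$ are the multiples of the concave function $g$.

The tangent to $g$ at the point where $\tau=t$ is $\ell_t(q)=(1-t)^2q/\lambda+t^2(1-q)$. Substituting $q=\tau d$ and $1-q=(1-\tau)d/\lambda$ shows that

$$\ell_t(q)=g(q)\left(1+\frac{(t-\tau)^2}{\tau(1-\tau)}\right),\qquad \tau=\tau(q)\in(0,1). \tag{3}$$

Our lower bounds perturb the following *flat distribution*. Let $X$ be uniform on $[0,1]$, with regression function

$$\eta_0(x)=\Lambda\,(1+g'(x)),$$

which decreases strictly from $1$ to $0$. Then $\mu=\Lambda$ and $C([0,q])=\Lambda g(q)$. Since $[0,q]$ maximizes $C$ among classifiers with $q(f)=q$, every gain is at most $\Lambda$, and every nontrivial threshold attains this value.

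## 3. A Lower Bound for Arbitrary Costs

**Theorem 1.** *For any $\lambda>0$ and integers $T,n\ge1$, there is a finite set $\mathcal X$ with the following property. For every reduction with $T$ calls there are a class $\mathcal H$ and a distribution $\mathbf P$ such that, with probability at least $2/3$,*

$$\mathcal E_\lambda(\widehat f)-\mathcal E_\lambda^*\ \ge\ 2^{-14}\,\frac{\Lambda}{T^2}.$$

*The class has VC dimension at most $3$ and at most $(200T)^3$ members. It contains $\{\eta\ge c\}$ for every $c$, and it contains a classifier $h^*$ with $\mathcal E_\lambda(h^*)=\mathcal E^*_\lambda$ and $\tau(q(h^*))\in[1/4,3/4]$.*

The last sentence rules out two simpler sources of difficulty. There is no approximation error, and the optimal classifier makes proportions of discoveries and nondiscoveries that are bounded below in terms of $\lambda$ alone. The proof discretizes the flat distribution and hides a slightly better threshold in one of $64T$ blocks.

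*Proof.* Let $N=64T$. Define $q_j$ by $\tau(q_j)=j/N$, and put $w_j=q_j-q_{j-1}$. On $[q_{j-1},q_j]$, let $e_j$ be the average of $\eta_0$, let $k_j$ be the minimum of $|g''|$, and let $\chi_j$ be the chord of $\Lambda g$. Set

$$a_j=\tfrac38\Lambda k_jw_j.$$

The values of $\eta_0$ at the two endpoints differ from $e_j$ by at least $\Lambda k_jw_j/2$. Hence

$$\eta_0(q_j)<e_j-a_j<e_j+a_j<\eta_0(q_{j-1}). \tag{4}$$

Let $\mathcal X$ be a disjoint union of blocks $B_1,\dots,B_N$ with $4m$ points each. Every point of $B_j$ has probability $w_j/(4m)$. Write $A_j=B_1\cup\dots\cup B_j$. Throughout the proof, $o(1)$ refers to $m\to\infty$ with $\lambda,T,n$ fixed, and is uniform over reductions.

*Null instances.* Split each block, independently and uniformly at random, into a top cell of $m$ points, a middle cell of $2m$ points and a bottom cell of $m$ points. In block $j$ these cells have $\eta=e_j+a_j$, $e_j$ and $e_j-a_j$, respectively. By (4), $\eta$ decreases strictly along the $3N$ cells. Let $S_i$ be the union of the first $i$ cells, so that $S_{3j}=A_j$. We say that the indices $3j-2$ and $3j-1$ are *inside* block $j$. The null class is

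$$\mathcal H^0=\{S_i\cup(S_l\setminus S_k):0\le i\le k\le l\le 3N\},$$

listed in lexicographic order of $(i,k,l)$.

Write $C^0$ for $C$ in a null instance. We have $\mu=\Lambda$ and $C^0(A_j)=\Lambda g(q_j)$. The points $(q,C^0)$ of $S_{3j-2}$ and $S_{3j-1}$ lie one quarter and three quarters of the way along $[q_{j-1},q_j]$. Both are at height $a_jw_j/4=\frac3{32}\Lambda k_jw_j^2$ above $\chi_j$. At a fraction $u$ of the way along the interval,

$$\Lambda g-\chi_j\ge\tfrac12\Lambda k_jw_j^2\,u(1-u),$$

so both points lie on or below $\Lambda g$. The *envelope* $q\mapsto\max\{C^0(f):q(f)=q\}$ interpolates linearly between the points of the $S_i$. By concavity of $g$,

$$C^0(f)\le\Lambda g(q(f))\quad\text{for all }f. \tag{5}$$

*Planted instances.* Draw $J$ uniformly from $\{N/4+1,\dots,3N/4\}$. Treat the other blocks as above, and split $B_J$ uniformly at random into four sets $Q_1,\dots,Q_4$ of size $m$. Set $\eta=e_J+a_J$ on $Q_1\cup Q_2$ and $\eta=e_J-a_J$ on $Q_3\cup Q_4$. Let

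$$h^*=A_{J-1}\cup Q_1\cup Q_2.$$

The class $\mathcal H$ lists the members of $\mathcal H^0$ with no index inside block $J$, followed by $h^*$.

This class contains every set $\{\eta\ge c\}$ and has at most $(3N+1)^3+1\le(200T)^3$ members. Each member is the union of a set $\{\eta\ge c\}$ and a set $\{c'\le\eta\le c''\}$. No such set labels four points $0,1,0,1$ in nonincreasing order of $\eta$, so the VC dimension is at most $3$.

On $[q_{J-1},q_J]$, both $\tau$ and $1-\tau$ vary by a factor of at most $1+4/N\le17/16$. By (1) the same holds for $d$, and therefore $|g''|\le(17/16)^3k_J\le\frac65k_J$ there. The point of $h^*$ lies over the midpoint of this interval, at height $a_Jw_J/2$ above $\chi_J$. Consequently

$$C(h^*)-\Lambda g(q(h^*))\ge\left(\tfrac3{16}-\tfrac65\cdot\tfrac18\right)\Lambda k_Jw_J^2=\tfrac3{80}\Lambda k_Jw_J^2.$$

Let $d_-\le d_+$ be the values of $d$ at the two endpoints. Then $w_J=d_-d_+/(\lambda N)$, $k_J=2\lambda/d_+^3$ and $g(q(h^*))\le d_+/(4\lambda)$. Thus $k_Jw_J^2/g(q(h^*))\ge8(d_-/d_+)^2/N^2\ge7/N^2$, and

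$$M(h^*)\ge\Lambda+\frac{21}{80}\,\frac{\Lambda}{N^2}. \tag{6}$$

All other vertices of the planted envelope lie on or below $\Lambda g$. By concavity the whole envelope lies on or below $M(h^*)g$, so $\mathcal E_\lambda(h^*)=\mathcal E_\lambda^*$.

*The reach of one call.* Fix a null instance and a call $v$. Put $b_j=v(A_j)$, and define

$$G_j=\begin{cases}S_{3j-2},& b_{j-1}\ge b_j,\\ S_{3j-1},& b_{j-1}<b_j,\end{cases}\qquad z_j=2v(G_j)-\max\{b_{j-1},b_j\}.$$

Say that $v$ *exposes* block $j$ if $z_j>\max_{h\in\mathcal H^0}v(h)$.

**Lemma 1.** *A call exposes at most one block.*

*Proof.* Let $i<j$. Since $G_i\subseteq A_i\subseteq A_{j-1}\subseteq G_j$, both $G_i\cup(G_j\setminus A_i)$ and $G_i\cup(G_j\setminus A_{j-1})$ belong to $\mathcal H^0$. Their values under $v$ add up to

$$2v(G_i)+2v(G_j)-b_i-b_{j-1}\ge z_i+z_j.$$

Hence $z_i$ and $z_j$ cannot both exceed the maximum over $\mathcal H^0$. $\square$

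To each planted instance we attach two null instances, its *shadows*, which agree with it outside $B_J$. Their top, middle and bottom cells in $B_J$ are

$$(Q_1,\ Q_2\cup Q_3,\ Q_4)\qquad\text{and}\qquad(Q_2,\ Q_1\cup Q_4,\ Q_3).$$

Draw $Z^n$ from the planted distribution. Run the reduction three times with this sample and the same random seed: once against $\mathcal H$, and once against the null class of each shadow. A shadow run *touches* block $j$ if one of its calls exposes $j$ or is answered by a triple with an index inside $j$. By Lemma 1, a shadow run touches at most $4T$ blocks.

**Lemma 2.** *If neither shadow run touches $J$, the three runs have the same output.*

*Proof.* Suppose the runs have received the same answers so far, so that they next make the same call $v$. In each shadow the answer has no index inside $J$. It is therefore the first maximizer in the sublist common to all three classes. Let $v^*$ be its value.

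Let $z_J^{(1)}$ and $z_J^{(2)}$ be the values of $z_J$ in the two shadows. If $b_{J-1}\ge b_J$, they equal $b_{J-1}+2v(Q_1)$ and $b_{J-1}+2v(Q_2)$. Otherwise they equal $b_J-2v(Q_4)$ and $b_J-2v(Q_3)$. In both cases

$$v(h^*)=\tfrac12\big(z_J^{(1)}+z_J^{(2)}\big)\le v^*,$$

because $J$ is not exposed. Since $h^*$ is last in $\mathcal H$, the planted run receives the same answer. The claim follows by induction. $\square$

**Lemma 3.** *Each shadow run touches $J$ with probability at most $1/8+o(1)$. With probability $1-o(1)$, the output $f_1$ of the first shadow run has gain at most $\Lambda+\Lambda/(80N^2)$ under the planted distribution.*

*Proof.* Fix one of the shadows. Given $J$, it has the law of a null instance. The planted regression function differs from the shadow's only on the middle cell of $B_J$, where it equals $e_J+a_J\sigma(x)$. Given $J$ and the shadow, $\sigma$ is a uniformly random arrangement of $m$ plus signs and $m$ minus signs.

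With probability $1-o(1)$ the $X_i$ are distinct. The signs at $n$ or fewer distinct points are within $o(1)$ in total variation of independent fair signs, and independent fair signs would give the labels exactly their null law. Thus the law of $(J,\text{shadow},Z^n)$ is within $o(1)$ of a law under which $J$ is independent of the other two. The set of touched blocks depends only on the shadow, the sample and the seed. It therefore contains $J$ with probability at most $4T/(N/2)+o(1)=1/8+o(1)$.

For the second claim, compute $C^0$ in the first shadow. Then

$$C(f_1)-C^0(f_1)=\frac{a_Jw_J}{4m}\sum_{x\in Q_2\cup Q_3}\sigma(x)f_1(x).$$

Condition on $J$, the shadow, the sample, the seed, and the signs at sample points. Now $f_1$ is fixed, and the remaining signs are uniformly arranged, with a total of absolute value at most $n$. The displayed sum has mean at most $2n$ in absolute value. Its variance is at most $m$, by the variance formula for sampling without replacement. Chebyshev's inequality and (5) give $C(f_1)\le\Lambda g(q(f_1))+o(1)$ with probability $1-o(1)$.

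If $q(f_1)\in[q_{J-1},q_J]$, then $g(q(f_1))$ is bounded below in terms of $\lambda$, and the claim follows. Outside this interval the planted and null envelopes coincide, so the gain is at most $\Lambda$. $\square$

By Lemmas 2 and 3 and by (6), with probability at least $3/4-o(1)$,

$$\mathcal E_\lambda(\widehat f)-\mathcal E_\lambda^*=M(h^*)-M(\widehat f)\ge\frac{\Lambda}{4N^2}=2^{-14}\frac{\Lambda}{T^2}.$$

Choose $m$ so that this probability is at least $2/3$. It is an average over planted instances, so some instance has the stated property. $\square$

## 4. Matching Upper Bounds

We first consider an *exact model*, which has no sampling error. The procedure knows $\mu$. A class-cost call returns the first maximizer $h\in\mathcal H$ of $\mathbf E[h(X)(Y-c)]$, together with $q(h)$ and $C(h)$. When the distribution is the empirical one, a reduction can simulate this model.

To accommodate penalties later, let $r$ be the minimum of $\nu$ affine functions, each nonnegative on $[0,1]$. Define the *score* of $h\in\mathcal H$ to be

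$$\frac{C(h)-r(q(h))}{g(q(h))},$$

or $-\infty$ if $q(h)\in\{0,1\}$. The *candidates* are the members of $\mathcal H$ and the coin, which is assigned score $0$. Let $M^*$ be the largest score of a candidate. When $r=0$, the score is the gain.

**Theorem 2.** *Let $0<\epsilon\le1+\lambda$. In the exact model, a candidate with score at least $M^*-\epsilon$ can be found deterministically with at most*

$$11\sqrt{\Lambda/\epsilon}+(\nu+9)\left\lceil\log_2\frac{1+\lambda}{\epsilon}\right\rceil$$

*class-cost calls.*

The leading term matches Theorem 1 in its dependence on both $\epsilon$ and $\lambda$. It does not deteriorate when classifiers make few discoveries. The proof rests on two lemmas.

**Lemma 4.** *Let $0\le L\le U$, $U>0$ and $\xi>0$. Given $\mu$, one can choose at most $\frac\pi2\sqrt{(\Lambda+U-L)/\xi}+2$ tangents $\ell_t$ whose minimum $\widetilde g$ satisfies*

$$\widetilde g(q(f))\le(1+\xi/U)\,g(q(f))\qquad\text{whenever }M(f)>L.$$

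*Proof.* Write $\tau(q(f))=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Put $\beta=\min\{1,\Lambda/L\}$, with $\beta=1$ if $L=0$. Either $\mu\le\Lambda$ or $\lambda(1-\mu)\le\Lambda$. Since both quantities in (2) are nonnegative, $M(f)>L$ forces $\tau\le\beta$ in the first case and $1-\tau\le\beta$ in the second. So $\theta$ lies in a known interval of length $\arcsin\sqrt\beta\le\frac\pi2\sqrt\beta$.

Cover this interval by a grid that includes its endpoints and has spacing at most $\sqrt{\xi/U}$. Take the tangents with $t=\sin^2\theta$ at the grid points. Their number is as claimed, because $\beta U\le\Lambda+U-L$.

Suppose $\tau$ lies between neighbors $t_1=\sin^2\theta_1$ and $t_2=\sin^2\theta_2$. The function $(t-\tau)^2/(\tau(1-\tau))$ increases as $\tau$ moves away from $t$. Hence the smaller of the two relative errors in (3) is largest at $\tau=(t_1+t_2)/2$, where it equals

$$\frac{(t_2-t_1)^2}{(t_1+t_2)(2-t_1-t_2)}. \tag{7}$$

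Now $t_2-t_1=\sin(\theta_2-\theta_1)\sin(\theta_1+\theta_2)$. By the Cauchy–Schwarz inequality, $\sin^2(\theta_1+\theta_2)\le(t_1+t_2)(2-t_1-t_2)$. So (7) is at most $(\theta_2-\theta_1)^2\le\xi/U$. $\square$

A *bracket of width $W$* consists of a number $L\ge0$ with $M^*\le L+W$, together with a candidate of score at least $L$.

**Lemma 5.** *For any $\zeta,\xi>0$, a bracket of width $W$ can be turned into one of width $\zeta+\xi$ with at most*

$$\frac\pi2\sqrt{\frac{\Lambda+W+\zeta}{\xi}}+\frac W\zeta+\nu+1$$

*class-cost calls.*

*Proof.* Let $\psi$ be affine and nonnegative on $[0,1]$, and write its slope as $c-\mu$. If $c\in(0,1)$, one call decides whether some $h\in\mathcal H$ has $C(h)>\psi(q(h))$, and returns such an $h$ if there is one. If $c\notin(0,1)$ there is none, since $C\le\min\{(1-\mu)q,\ \mu(1-q)\}$.

Take $\widetilde g$ from Lemma 4 with $U=L+W+\zeta$. Divide $[0,1]$ into intervals on each of which $\widetilde g$ equals one tangent $\ell$ and $r$ equals one of its affine functions $\rho$. The number of intervals is at most the number of tangents plus $\nu-1$.

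Start at the level $V=L+\zeta$. For each interval in turn, apply the test above to $\psi=V\ell+\rho$. If it produces a classifier, that classifier has score greater than $V$, since $\ell\ge g$ and $\rho\ge r$ everywhere. In that case keep it, increase $V$ by $\zeta$, and repeat the test. Otherwise move to the next interval.

There are at most $W/\zeta$ increases, so the final level satisfies $V\le U$, and the number of calls is as claimed. We hold a candidate of score at least $V-\zeta$. A failed test remains failed at higher levels, so $C(h)\le V\widetilde g(q(h))+r(q(h))$ for every $h\in\mathcal H$. If the score of $h$ exceeds $L$, so does its gain, and Lemma 4 bounds the score by $V(1+\xi/U)\le V+\xi$. $\square$

*Proof of Theorem 2.* The coin gives a bracket of width $1+\lambda$. Lemma 5 with $\zeta=\xi=W/4$ halves the width using at most

$$\tfrac\pi2\sqrt{4\Lambda/W+5}+\nu+5\le\pi\sqrt{\Lambda/W}+\nu+9$$

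calls. Sum over the widths $W=(1+\lambda)2^{-i}>\epsilon$, and note that $\pi/(1-2^{-1/2})<11$. $\square$

### 4.1. The Exact Constant for Class Costs

Consider deterministic procedures in the exact model that make class-cost calls and output a combination $f(x)=\Phi(h_1(x),\dots,h_T(x))\in[0,1]$ of the answers. The function $\Phi$ may depend on everything the procedure has seen. Let $T_\lambda(\epsilon)$ be the least number of calls with which such a procedure guarantees $\mathcal E_\lambda(f)\le\min_{h\in\mathcal H}\mathcal E_\lambda(h)+\epsilon$ for every class and distribution.

**Theorem 3.** *For fixed $\lambda>0$, as $\epsilon\to0$,*

$$T_\lambda(\epsilon)=\left(\frac\pi2+o(1)\right)\sqrt{\frac{\lambda}{(1+\lambda)\,\epsilon}}.$$

*The lower bound holds even for classes that are totally ordered by inclusion.*

*Proof.* For the upper bound take $r=0$. The proof of Theorem 2 gives a bracket of width $\epsilon^{3/4}$ with $O(\epsilon^{-3/8})$ calls. Then apply Lemma 5 with $\zeta=\epsilon^{9/8}$ and $\xi=\epsilon-\zeta$. The total is $\frac\pi2\sqrt{\Lambda/\epsilon}+O(\epsilon^{-3/8})$.

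For the lower bound, let a procedure make at most $T$ calls, with $T$ large. Answer according to the flat distribution, so that a call $c_i$ receives $[0,p_i]$ with $\eta_0(p_i)=c_i$. Parametrize $[0,1]$ by the angle $\theta$ with $\tau=\sin^2\theta$. Inside $[T^{-1/2},\pi/2-T^{-1/2}]$ there is an interval $[\theta_1,\theta_2]$ of length

$$\Delta=\frac{\pi/2-2T^{-1/2}}{T+2}$$

that contains the angle of no $p_i$. Let $[p,p']$ be the corresponding subinterval of $[0,1]$, and let $t_i=\sin^2\theta_i$. By (3), the tangents at $p$ and $p'$ meet at the point $p^\circ$ with $\tau(p^\circ)=(t_1+t_2)/2$.

Replace $\eta_0$ by the constant $\eta_0(p)$ on $[p,p^\circ]$ and by $\eta_0(p')$ on $(p^\circ,p']$. This preserves monotonicity and the integral over $[p,p']$. Let $\mathcal H$ consist of the sets $[0,p_i]$ and $[0,p^\circ]$. All answers, including their values of $q$ and $C$, are correct for the new distribution and this class. The output is constant on $[p,p']$, so its gain is unchanged and is at most $\Lambda$.

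The gain of $[0,p^\circ]$ exceeds $\Lambda$ by $\Lambda$ times (7). By the mean value theorem, (7) equals $\Delta^2\sin^2(2\theta')/\sin^2(2\theta'')$ for some $\theta',\theta''\in[\theta_1,\theta_2]$. The ratio of sines tends to one, because $\Delta=o(T^{-1/2})$. The excess error is therefore at least $(1-o(1))\Lambda\pi^2/(4T^2)$. $\square$

In this model, a grid of costs fixed in advance, as contemplated in [14], is quadratically worse. Any $T$ costs leave a gap of length at least $1/(T+1)$ in $(0,1)$. Let $X$ be uniform on two points whose values of $\eta$ lie in this gap and differ by $1/(T+2)$, and let $\mathcal H$ contain all four sets. Every answer is constant, so every combination has gain at most $0$. The best gain is $(1+\lambda)/(2T+4)$.

### 4.2. Finite Sample Guarantees

Suppose $|\mathcal H|\le s$, $n\ge2$ and $0<\delta<1$. Put

$$\kappa=\frac{\log(2s/\delta)}{2n},\qquad \phi_D(f)=\sqrt{\frac{\kappa}{\widehat q(f)}},\qquad \phi_{ND}(f)=\sqrt{\frac{\kappa}{1-\widehat q(f)}},\qquad \phi=\phi_{ND}+\lambda\phi_D.$$

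These are the penalties of [14] with all codelengths equal to $\log_2s$. Theorem 1 of [14] states that each of the bounds $|\mathcal R_D-\widehat{\mathcal R}_D|\le\phi_D$ and $|\mathcal R_{ND}-\widehat{\mathcal R}_{ND}|\le\phi_{ND}$ holds throughout $\mathcal H$ with probability at least $1-\delta$. It follows that direct minimization of $\widehat{\mathcal R}_{ND}+\lambda\widehat{\mathcal R}_D+\phi$ achieves

$$\mathcal E_\lambda(\widehat f)\le\min_{h\in\mathcal H}\{\mathcal E_\lambda(h)+K\phi(h)\} \tag{8}$$

with $K=2$ and probability at least $1-2\delta$.

**Theorem 4.** *There is a reduction with at most $6\kappa^{-1/4}+O(\log^2n)$ class-cost calls that, for every distribution, satisfies (8) with $K=5$ and probability at least $1-3\delta$. Its output is a member of $\mathcal H$ or the coin.*

*Proof.* We have $g(\widehat q)\phi=\sqrt\kappa\,\omega(\widehat q)$, where $\omega(q)=(1-\tau)\sqrt q+\tau\sqrt{1-q}$. We claim that $\omega$ is concave. Differentiating twice and dropping two negative terms gives

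$$\omega''\le\tau'\left[\frac{2(1-\lambda)}{d}\big(\sqrt q-\sqrt{1-q}\big)-\frac1{\sqrt q}-\frac1{\sqrt{1-q}}\right].$$

The first term in brackets is positive only if $\lambda<1$ and $q>1/2$, or $\lambda>1$ and $q<1/2$. In those cases $|1-\lambda|/d\le1/\max\{q,1-q\}$. The term is then at most $2/\sqrt{\max\{q,1-q\}}$, which proves the claim.

Take the tangents to $\sqrt\kappa\,\omega$ at the points $p$ with odds $p/(1-p)=2^i/n$, for $0\le i\le2\log_2n$. Let $r$ be their minimum, so that $\nu=O(\log n)$. For $q\ge p$, concavity and nonnegativity show that the tangent to $\omega$ at $p$ has value at most $\omega(p)q/p$ at $q$, while $\omega(q)\ge\omega(p)(1-q)/(1-p)$. The ratio of these bounds is the ratio of the odds of $q$ and $p$. Hence

$$\phi(h)\le\frac{r(\widehat q(h))}{g(\widehat q(h))}\le2\phi(h)\qquad\text{whenever }0<\widehat q(h)<1. \tag{9}$$

Apply Theorem 2 to the empirical distribution with $\epsilon=(1+\lambda)\sqrt\kappa$. If $\kappa\ge1$, the coin already has score at least $M^*-\epsilon$ and no calls are needed. The number of calls is as stated, because $\Lambda/(1+\lambda)\le1/4$.

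With probability at least $1-3\delta$, both bounds of [14] hold and, by Hoeffding's inequality [4], $|\mu-\widehat\mu|\le\sqrt\kappa$. On this event,

$$\mathcal E_\lambda(\widehat f)\le\widehat{\mathcal E}^\circ-\mathrm{score}(\widehat f)+\epsilon.$$

For a member of $\mathcal H$ this follows from (9), and for the coin it follows from the bound on $\widehat\mu$. Now let $h\in\mathcal H$ have $\phi(h)<\infty$. Then

$$\mathcal E_\lambda(\widehat f)\le\widehat{\mathcal E}^\circ-\mathrm{score}(h)+2\epsilon\le\mathcal E_\lambda(h)+3\phi(h)+2\epsilon.$$

Finally, $\epsilon\le\phi(h)$. $\square$

Together with Theorem 1, this determines the price of replacing direct minimization by cost-sensitive classification.

**Corollary 1.** *Fix $\lambda>0$, $0<\delta\le1/6$ and $K\ge5$. Let $T(n,s)$ be the least number of calls with which a reduction can guarantee (8) with probability at least $1-3\delta$, for every finite $\mathcal X$, every class of size at most $s$ and every distribution. For large $n$, uniformly in $n\le s\le e^{\sqrt n}$,*

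$$T(n,s)=\Theta\big((n/\log s)^{1/4}\big).$$

*Proof.* The upper bound is Theorem 4. For the lower bound, suppose that $T=\lfloor c_0(n/\log s)^{1/4}\rfloor$ calls suffice, for a constant $c_0>0$. For large $n$ we have $T\ge1$ and $(200T)^3\le s$, so the guarantee applies to the instance of Theorem 1.

In that instance $q(h^*)$ is bounded away from $0$ and $1$. Hence $\phi(h^*)\le c_1\sqrt{(\log s)/n}$ with probability tending to one, where $c_1$ depends only on $\lambda$ and $\delta$. The event of Theorem 1 has probability at least $2/3$, and (8) has probability at least $1/2$. The three events therefore intersect, which gives $2^{-14}\Lambda/T^2\le Kc_1\sqrt{(\log s)/n}$. This is false when $c_0$ is small enough. $\square$

## 5. Two Cheaper Problems

Corollary 1 depends both on the form of the performance measure and on the generality of the class. We keep the notation of Section 4.2.

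### 5.1. Constraining FDR

The guarantees of Corollary 2 of [14] can be recovered, up to constants, with far fewer calls. The method is bisection, as in [10], adapted to the data-dependent penalties.

**Theorem 5.** *There is a universal constant $K$ such that, for any $\alpha\in(0,1)$, a reduction with $O(\log^2n)$ class-cost calls achieves the following for every distribution. With probability at least $1-\delta$,*

$$\mathcal R_D(\widehat f)\le\alpha+K\phi_D(\widehat f)\qquad\text{and}\qquad\mathcal R_{ND}(\widehat f)\le\mathcal R_{ND}(h)+K\phi_{ND}(h)$$

*for all $h\in\mathcal H$ with $\mathcal R_D(h)\le\alpha$. The output is a mixture of two members of $\mathcal H\cup\{\emptyset,\mathcal X\}$.*

*Proof.* Consider the four probabilities $\mathbf P(h(X)=i,Y=j)$ for each $h\in\mathcal H\cup\{\emptyset,\mathcal X\}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ each such probability $p$ satisfies $|\widehat p-p|\le K_0(\sqrt{\kappa\widehat p}+\kappa)$, for a universal $K_0\ge1$. By Jensen's inequality this extends to mixtures.

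If $p$ and $p'$ are the false and true discovery probabilities of a mixture with $\widehat q>0$, then almost surely $q>0$, and

$$\widehat q\,(\widehat{\mathcal R}_D-\mathcal R_D)=(1-\mathcal R_D)(\widehat p-p)-\mathcal R_D(\widehat p'-p').$$

Thus $|\widehat{\mathcal R}_D-\mathcal R_D|\le\min\{1,K_0(\phi_D+\phi_D^2)\}\le K_1\phi_D$, with $K_1=2K_0$. The same argument applies to FNDR.

Let $F(q)$ be the largest empirical true discovery probability of a mixture with $\widehat q=q$. This function is concave and piecewise linear, with $F(0)=0$ and $F(1)=\widehat\mu$. Its slopes are fractions in $[0,1]$ with denominators at most $n$. Along its graph, the empirical FNDR $(F(1)-F(q))/(1-q)$ is nonincreasing. The constraint $\widehat{\mathcal R}_D\le\alpha+K_1\phi_D$ becomes

$$F(q)\ge(1-\alpha)q-K_1\sqrt{\kappa q},$$

which by concavity holds exactly on an interval $[0,\bar q]$ with $\bar q>0$.

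For each $1\le j\le\lceil\log_2n\rceil$, we find the point of the graph over $\min\{\bar q,1-2^{-j}\}$. A call at $c$, compared with the two constant classifiers, gives a point of the graph with supporting slope $c$. We can check whether its abscissa exceeds the target. Bisect on $c$, starting from $\mathcal X$ at $c=0$ and $\emptyset$ at $c=1$. After $O(\log n)$ calls the two slopes differ by less than $n^{-2}$. Then $F$ is affine between the two points, and the target is a mixture of them.

Among these $O(\log n)$ mixtures, output one minimizing $\widehat{\mathcal R}_{ND}+K_1\phi_{ND}$. The FDR bound holds with constant $2K_1$. If $\mathcal R_D(h)\le\alpha$ and $\phi_{ND}(h)<\infty$, then $\widehat q(h)\le\min\{\bar q,1-1/n\}$. So one of our mixtures $f$ has $\widehat q(f)\ge\widehat q(h)$ and $1-\widehat q(f)\ge(1-\widehat q(h))/2$. Hence

$$\mathcal R_{ND}(\widehat f)\le\widehat{\mathcal R}_{ND}(f)+K_1\phi_{ND}(f)\le\mathcal R_{ND}(h)+(1+\sqrt2)K_1\phi_{ND}(h).\qquad\square$$

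### 5.2. Nested Classes

Theorem 3 shows that nested classes are as hard as any for class-cost calls. With example-dependent costs they become easier, so the class in Theorem 1 could not have been taken nested.

**Theorem 6.** *If $\mathcal H$ is totally ordered by inclusion, a randomized reduction attains the guarantee of Theorem 4 with an expected number $O(n^{1/8}\log^2n)$ of calls.*

*Proof.* Use the empirical distribution, and take $r$ and $\epsilon$ from the proof of Theorem 4. It suffices to reach a bracket of width $\epsilon$. Given a bracket with lower end $L$ and width $W>\epsilon$, put $V=L+W/3$. Take $\widetilde g$ from Lemma 4 with both levels equal to $V$ and with $\xi=W/3$, and let $\Psi=V\widetilde g+r$.

Any $h$ with $\widehat C(h)>\Psi(\widehat q(h))$ has score above $V$. If there is no such $h$, all scores are at most $V+W/3$. Deciding this question thus reduces the width to $2W/3$, and $O(\log n)$ decisions suffice. Since $\Psi$ has $O(n^{1/4})$ affine pieces, it remains to make one decision with $O(n^{1/8}\log n)$ expected calls.

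For a sample point $x$, let $\rho(x)=\min\{\widehat q(h):h\in\mathcal H,\ h(x)=1\}$, with $\min\emptyset=\infty$. By nestedness, $h(x)=1$ if and only if $\widehat q(h)\ge\rho(x)$. The two calls $\pm(2n\mathbf 1_x-\sum_i\mathbf 1_{X_i})$ find an empirically smallest member containing $x$ and an empirically largest member omitting $x$, when these exist. They therefore compare $\rho(x)$ with every $\rho(X_i)$. Given $b<1$, binary search with random pivots finds, in $O(\log n)$ expected calls, a sample point $x_b$ with the least value of $\rho$ exceeding $b$. It satisfies $h(x_b)=\mathbf 1_{\{\widehat q(h)>b\}}$ for all $h\in\mathcal H$.

Divide the pieces of $\Psi$ into $O(n^{1/8})$ consecutive groups of $O(n^{1/8})$ pieces each. Find $x_{b_k}$ for each boundary $b_k$ between groups. Choose one affine piece $\psi_k$ from each group, and let $k(h)$ be the group containing $\widehat q(h)$, with boundaries assigned to the left. Then

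$$\psi_{k(h)}(\widehat q(h))=\psi_1(\widehat q(h))+\sum_k h(x_{b_k})\,(\psi_{k+1}-\psi_k)(\widehat q(h)).$$

Each product $h(x_{b_k})h(X_i)$ equals the factor whose point has the larger value of $\rho$, and we know which factor that is. So on $\mathcal H$ the right side is a known affine function of $h(X_1),\dots,h(X_n)$. One call therefore maximizes $\widehat C(h)-\psi_{k(h)}(\widehat q(h))$, testing one piece from every group at once. All pieces are tested with $O(n^{1/8})$ calls. $\square$

## 6. Conclusion

The expectation in [14] that repeated cost-sensitive classification is expensive is correct for the weighted sum of FDR and FNDR. In the range of Corollary 1, matching direct minimization takes order $(n/\log s)^{1/4}$ cost-sensitive problems. Neither example-dependent costs nor arbitrary combinations of the answers reduce this order. Constraining FDR takes only polylogarithmically many such problems.

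Our lower bound concerns black-box access, on a feature space that is large relative to the sample. It does not bound the running time of an algorithm that is given a description of the class, such as a histogram partition.

Several questions remain. We do not know whether VC dimension two suffices in Theorem 1, whether the exponent in Theorem 6 is optimal, or what replaces the constant $\pi/2$ for general calls. Lemmas 1 and 2 do not involve the function $g$. We therefore expect the method to apply to other measures with concave level curves, such as the Matthews correlation $C/\sqrt{\mu(1-\mu)q(1-q)}$.
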